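\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\littleheader}[1]{\smallskip\noindent\textbf{#1:}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\tOm}{\tilde\Omega}

\title{Tight Communication Bounds for High-Dimensional\\
$k$-Means and $k$-Median Clustering on Every Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to polylogarithmic factors, the communication needed to find $(1+\eps)$-approximate $k$-means or $k$-median centers for high-dimensional data spread over any connected network. Let the network have $n$ nodes, all within distance $h$ of a root, and let $\sigma$ be the number of edges needed, in the worst case, to connect $1/\eps$ nodes to the root. For data in $d$ dimensions, our algorithm delivers the centers to the root with $\tO(nk+kd\sigma+hk\eps^{-2}\min\{\sqrt d,\eps^{-1}\})$ bits. We prove that $\tOm(nk+kd\sigma)$ bits are necessary on every network, so the algorithm is optimal whenever $d\ge\eps^{-3}$ or $n\ge h\eps^{-3}$. With a central coordinator, the best previous bound for $k$-means, $\tO(nk+kd/\eps^4)$, drops to $\tO(nk+kd/\eps+k\sqrt d/\eps^2)$.
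\end{abstract}

\section{Introduction}

Large data sets are often recorded at many sites joined by a sparse network, as in sensor deployments and geographically spread databases. The main obstacle to clustering such data is the traffic it creates. When the points have many coordinates, every point that crosses an edge is expensive.

The standard method with provable guarantees is to collect a \emph{coreset}, a small weighted set on which every choice of $k$ centers has nearly its true cost. Balcan, Ehrlich and Liang~\cite{bel} showed how to do this on an arbitrary connected graph. A coreset, however, describes all solutions, while the task is to find one good solution. This leaves open how much communication the task requires, and which feature of the graph governs it.

In this paper, we answer both questions for high-dimensional Euclidean data. The relevant feature is the largest size $\sigma$ of a minimum Steiner tree joining $1/\eps$ nodes to the root. For $n>1/\eps$, it is about $1/\eps$ on a star, $\sqrt{n/\eps}$ on a square grid, and $n$ on a path.

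More precisely, in Section~\ref{sec:sparse} we find a solution in which each center is a linear combination of about $1/\eps$ data points. Only low-dimensional projections travel during this search, and the root ends up knowing the names of the points and their coefficients. In Section~\ref{sec:topology} each combination is summed along its own Steiner tree. The total cost of a $(1+\eps)$-approximation is
\begin{equation}\label{eq:main}
\tO\Bigl(nk+kd\sigma+\frac{hk}{\eps^2}\min\bigl\{\sqrt d,\ 1/\eps\bigr\}\Bigr)
\end{equation}
bits, where $h$ is the largest distance from the root. We then show that the first two terms are necessary on every graph. We do not prove that the third term is necessary, so the exact complexity remains open where that term dominates.

The algorithm behind (\ref{eq:main}) performs an exhaustive search at the root. We also give a polynomial-time version which, like the main theorem of~\cite{bel}, turns any $\alpha$-approximation subroutine into a $(1+\eps)\alpha$-approximation. It has the same first two terms, and its third term is at most $\tO(hk\eps^{-3}\min\{d,\eps^{-2}\})$.

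\littleheader{Comparison to Coreset Algorithms}
Table~\ref{tab} lists the bounds. The strongest earlier result we know is due to Cohen-Addad, Wang, Woodruff and Zhou~\cite{cwwz}. On a star they remove the factor $d$ from the cost per node, and they also extend their protocol to general graphs. They output a coreset, and they track logarithmic factors more closely than we do.

Our improvement is out of reach for any algorithm that delivers a coreset. For $k\ge2$ and $d/\log d\ge\eps^{-2}$, Zhu et al.~\cite{zhu} give $2^{\Omega(kd/\eps^2)}$ data sets no two of which share a coreset. If one of them is placed at distance $h$ from the root, delivering its coreset takes $\tOm(hkd/\eps^2)$ bits. In this range of $d$, the last two terms of (\ref{eq:main}) are $\tO(hkd/\eps)$.

Prabhu, Schwiegelshohn and Shyam~\cite{pss} showed in the centralized setting that $\tO(k/\eps^3)$ points preserve approximation guarantees for $k$-means, by rounding centers to means of few points. Our polynomial-time version adapts their argument. For lower bounds, Chen et al.~\cite{cswz} proved that $\Omega(nk)$ bits are needed on a star. Other related work, including the origins of our tools, is discussed in Section~\ref{sec:work}.

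\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\hline
Setting & Earlier bound & This paper\\
\hline
Any graph, output at all nodes & $md\,(nk+kd\eps^{-2z})$ \cite{bel} & $nkd+hk\eps^{-2}\min\{\sqrt d,\eps^{-1}\}$\\
Rooted tree, output at the root & $hd\,(nk+kd\eps^{-2z})$ \cite{bel} & $nk+kd\sigma+hk\eps^{-2}\min\{\sqrt d,\eps^{-1}\}$\\
Star, output at the coordinator & $nk+kd\eps^{-2-z}$ \cite{cwwz} & $nk+kd\eps^{-1}+k\eps^{-2}\min\{\sqrt d,\eps^{-1}\}$\\
\hline
\end{tabular}
\caption{Bits for a $(1+\eps)$-approximation, up to polylogarithmic factors. The graph has $m$ edges, $z=1$ for $k$-median and $z=2$ for $k$-means. A point sent in~\cite{bel} is counted as $\tO(d)$ bits.}\label{tab}
\end{table}

\section{Preliminaries}

We write $d(p,q)=\|p-q\|$ for Euclidean distance and $d(p,\x)=\min_{x\in\x}d(p,x)$. The cost of a set $\x$ of at most $k$ centers is $\cost(P,\x)=\sum_{p\in P}d(p,\x)^z$, where $z=1$ for $k$-median and $z=2$ for $k$-means. In a weighted set, each term is multiplied by the weight of its point. For a function $f$ on $P$, we write $f(P)=\sum_{p\in P}f(p)$.

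The network is a connected graph $G$ with $n\ge2$ nodes, $m$ edges and a designated root. A breadth-first tree from the root has height $h$. Each node holds a multiset of points of $\{1,\dots,\Delta\}^d$, and there are at most $N$ points in total. The \emph{name} of a point consists of its node and its local index. The error probability is $\delta$, and $\tO$, $\tOm$, $\tilde\Theta$ hide powers of $\log M$, where $M=nkdN\Delta/(\eps\delta)$.

Neighbors exchange messages in at most $M^{O(1)}$ synchronous rounds. The communication cost is the worst-case total number of bits over all edges. Our algorithms use private coins, and our lower bounds allow public coins. The nodes know the parameters and the graph. If they only know their neighbors, they can first share $G$ with $\tO(mn)$ bits, which is also the cost of the coordination step in~\cite{bel}.

\subsection{Steiner Trees and Projections}

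\begin{definition}[Steiner eccentricity, cf.~\cite{cotz}]
For $t\ge1$, let $\sigma_t$ be the least number such that every set of at most $t$ nodes lies, together with the root, in a subtree of $G$ with at most $\sigma_t$ edges. Let $\sigma=\sigma_{1/\eps}$.
\end{definition}

Clearly $h\le\sigma_t\le\min\{n-1,th\}$. Taking unions of trees gives $\sigma_{jt}\le j\sigma_t$ for positive integers $j,t$.

A linear map $\Pi$ is \emph{$\gamma$-faithful} on a set $X$ if all $u,u'\in X-X$ satisfy
\begin{equation}\label{eq:jl}
|\langle\Pi u,\Pi u'\rangle-\langle u,u'\rangle|\le\gamma\|u\|\|u'\|.
\end{equation}
We use the following form of the Johnson--Lindenstrauss lemma~\cite{cw,kmn}. A normalized matrix with $O(\gamma^{-2}\log(1/\delta'))$ rows of $O(\log(1/\delta'))$-wise independent signs satisfies (\ref{eq:jl}) for any fixed $u,u'$ with probability at least $1-\delta'$. Thus a seed of $\tO(1)$ bits gives a map into $\tO(\gamma^{-2})$ dimensions that is $\gamma$-faithful on a given set of $M^{O(1)}$ points, except with probability $\delta/M$. If this would increase the dimension, we use the identity instead. Images of data points are integer vectors times a known scalar, so they can be sent exactly with $O(\log M)$ bits per coordinate.

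\section{Distributed Construction of Sparse Solutions}\label{sec:sparse}

In this section the root learns a short description of a good solution, but not yet its coordinates. Three ideas are involved. First, the sampling probabilities can be coordinated in a projection of constant distortion, so the cost per node does not depend on $d$. Second, a center formed from a few data points can be chosen in a projection and then rebuilt in the original space with the same coefficients. Third, most sampled points need not be known accurately: many coarse samples give a first estimate of the cost, and fewer, finer samples correct it. Algorithm~\ref{alg:sparse} gives the outline.

\begin{algorithm}[t]
\caption{Distributed construction of a sparse solution}\label{alg:sparse}
\begin{algorithmic}
\STATE \textbf{Input:} the local data sets.
\STATE \textbf{Phase 1:} Broadcast a seed, and project all points to $D=\tO(\min\{d,\eps^{-2}\})$ dimensions.
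\STATE \textbf{Phase 2:} Compute anchors, rings and sampling masses $m_p$ (Lemma~\ref{lem:rings}).
\STATE \textbf{Phase 3, version (a):} Send a weighted sample to the root. The root runs the subroutine on it and makes each center sparse.
\STATE \textbf{Phase 3, version (b):} Send a pool of $\tO(k/\eps)$ points to the root. For $\gamma=\frac12,\frac14,\dots,\eps$, send $\tO(k\gamma/\eps^2)$ further samples, each in $\tO(\min\{D,\gamma^{-2}\})$ dimensions. The root scores all candidates built from the pool and keeps the best.
\STATE \textbf{Output:} for each center, the names of its points and their coefficients.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sparse}
For $k$-means and $k$-median on any connected graph, the root can obtain a description of at most $k$ centers, each a linear combination of $O(\eps^{-1}\log 2k)$ named data points with coefficients of magnitude $M^{O(1)}$. With probability at least $1-\delta$, either of the following guarantees can be achieved.
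\begin{enumerate}
\item[(a)] The centers are a $(1+\eps)\alpha$-approximation. The algorithm uses polynomial time, one call to an $\alpha$-approximation subroutine for weighted instances, and $\tO(nk+hk\eps^{-2}\min\{d,\eps^{-1}\}\min\{d,\eps^{-2}\})$ bits.
\item[(b)] The centers are a $(1+\eps)$-approximation. The algorithm uses $\tO(nk+hk\eps^{-2}\min\{\sqrt d,\eps^{-1}\})$ bits.
\end{enumerate}
\end{theorem}

We prove the theorem with relative error $O(\eps\log2k)$, failure probability $O(\delta)$, and $O(1/\eps)$ points per center. Rescaling $\eps$ and $\delta$ then gives the statement. We may assume that $\eps=2^{-L}$ for an integer $L$ and that $\eps$ is below a small constant. Set $\xi=\eps/N$, and let $C$ be a sufficiently large constant.

\subsection{Sparse Centers and Rings}

Let $\hat P$ be the input. Let $\Pi:\R^d\to\R^D$ be $(\eps/16)$-faithful on $\hat P$ together with an optimal set of centers. In the rest of this section $P=\Pi\hat P$. Its optimal cost is $\opt$, attained by $\x^*$, and $\opt$ is at most $1+\eps$ times the optimal cost of $\hat P$. Lemma~\ref{lem:rings} below disposes of inputs with at most $k$ distinct points. For other inputs, two points of $P$ at distance at least $1/2$ share a center, so $\opt\ge1/8$.

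\begin{definition}[sparse center]
The \emph{atoms} of $Q\subseteq P$ are $0$ and the unit vectors $(q-q')/\|q-q'\|$ with $q\ne q'$ in $Q$. A \emph{sparse center} over $Q$ is a triple $c=(b,\rho,v)$, where $b\in Q$, $\rho\in[0,M^C]$ is a multiple of $\xi$, and $v$ is an average of $1/\eps$ atoms. We identify $c$ with the point $(b+\rho v,\sqrt\eps\rho)\in\R^{D+1}$, so that for $p\in\R^D$,
\[d(p,c)^2=\|p-b-\rho v\|^2+\eps\rho^2 .\]
\end{definition}

The point $b+\rho v$ is a linear combination of at most $1+2/\eps$ points of $P$, with coefficients $M^{O(1)}$. Its \emph{lift} $\hat c\in\R^d$ is the same combination of the original points. The extra coordinate pays for lifting.

\begin{lemma}\label{lem:lift}
For every sparse center $c$ and every $p=\Pi\hat p\in P$, we have $\|\hat p-\hat c\|^2\le(1+\eps)d(p,c)^2$.
\end{lemma}
\begin{proof}
Let $x=b+\rho v$. We can write $\hat p-\hat c=\sum_i\lambda_iu_i$ with $\lambda_i\ge0$, $u_i\in\hat P-\hat P$ and $\sum_i\lambda_i\|\Pi u_i\|\le\|p-b\|+\rho\le\|p-x\|+2\rho$. Apply (\ref{eq:jl}) to all pairs of the $u_i$, and use $\|u_i\|^2\le2\|\Pi u_i\|^2$. This gives
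\[\|\hat p-\hat c\|^2\le\|p-x\|^2+\tfrac{\eps}{8}(\|p-x\|+2\rho)^2\le(1+\tfrac\eps4)\|p-x\|^2+\eps\rho^2.\qedhere\]
\end{proof}

So it suffices to find sparse centers of low cost on $P$. They are produced by Maurey's argument~\cite{pisier}.

\begin{lemma}\label{lem:maurey}
(i) For $v$ in the convex hull of the atoms of $Q$ and an integer $s\ge1$, some average $v'$ of $s$ atoms has $\|v-v'\|^2\le1/s$.

(ii) Let $y=b+\sum_i\lambda_i(q_i-q_i')$ with $\lambda_i\ge0$ and $b,q_i,q_i'\in Q$. Call $\rho^0=\sum_i\lambda_i\|q_i-q_i'\|$ the \emph{length} of this representation, and suppose $\rho^0+\xi\le M^C$. In polynomial time one can find a sparse center $c=(b,\rho,v)$ over $Q$ with $\rho\le\rho^0+\xi$ and $d(y,c)^2\le2\eps\rho^2$.
\end{lemma}
\begin{proof}
An average of $s$ independent random atoms with mean $v$ has mean squared error at most $1/s$. The atoms can be fixed one at a time by conditional expectations. For (ii), round $\rho^0$ up to a multiple $\rho$ of $\xi$. Then $y-b$ is $\rho$ times a convex combination of atoms, and (i) applies with $s=1/\eps$.
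\end{proof}

We treat both objectives at once through the quadratic upper bound behind Weiszfeld's method~\cite{weiszfeld}. For $\ell>0$ and real $y$, let
\[T(\ell,y)=\tfrac z2\,\ell^{z-2}y+(1-\tfrac z2)\,\ell^z .\]
For $u\ge0$ we have $T(\ell,u^2)\ge u^z$, and also $T(\ell,u^2)\le\ell^z$ if $u\le\ell$. Given weights $w_p$ and scales $\ell_p$, put $\omega_p=w_p\ell_p^{z-2}$, $W=\sum_p\omega_p$ and $\mu=\sum_p\omega_pp/W$. Expanding the squares shows that for every $c\in\R^{D+1}$,
\begin{equation}\label{eq:mean}
\sum_pw_pT(\ell_p,d(p,c)^2)=\sum_pw_pT(\ell_p,d(p,\mu)^2)+\tfrac z2\,W\,d(\mu,c)^2 .
\end{equation}

Next we set up the sampling. Let $\Pi_0$ be $\frac12$-faithful on $P\cup\x^*$, and let $\bar d(p,q)=\sqrt2\,\|\Pi_0(p-q)\|$. On this set, $d(p,q)\le\bar d(p,q)\le2d(p,q)$. The following lemma is proved in Appendix~\ref{app:sparse}.

\begin{lemma}\label{lem:rings}
With $\tO(nk)$ bits, the nodes can choose a set $A\subseteq P$ of at most $k$ \emph{anchors} whose names are known to the root. If $P$ has at most $k$ distinct points, then $A$ contains them all. Otherwise, the owner of each $p$ learns an anchor $a_p$ and a power of two $r_p\ge\max\{\bar d(p,a_p),1/N\}$ such that, with probability at least $1-\delta$,
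\[\opt\le\Phi:=\sum_{p\in P}r_p^z\le O(\log2k)\,\opt .\]
Let the \emph{ring} $R_p$ consist of the points with the same pair $(a_p,r_p)$ as $p$. There are $K=\tO(k)$ nonempty rings, and all nodes learn their sizes.
\end{lemma}

Define $m_p=r_p^z+\Phi/(K|R_p|)$. These masses are constant on each ring and sum to $2\Phi$. A \emph{sample} is an independent draw that equals $p$ with probability $m_p/(2\Phi)$. The masses are summed once up the breadth-first tree. After that, each sample is located by a walk down the tree, at a cost of $\tO(h)$ bits. Keeping $O(\log M)$ bits of each probability changes the joint law of all draws by at most $\delta$ in total variation, so we ignore this rounding.

\subsection{Proof of Theorem~\ref{thm:sparse}: Polynomial Time}

Draw $t$ samples, and give sample $q$ the weight $w_q=2\Phi/(tm_q)$. For each ring $R$, add its anchor with weight $(1+\eps)|R|$ minus the weight sampled from $R$. Call the weighted set $S$. The next lemma is a variant of~\cite[Theorem 2.2]{pss}, and Appendix~\ref{app:sparse} contains a proof.

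\begin{lemma}\label{lem:family}
Fix a finite family $\mathcal F$ of center sets in $\R^{D+1}$, and let $t\ge C\eps^{-2}(K\log\frac{2K}\delta+\log\frac{2|\mathcal F|}\delta)$. With probability at least $1-2\delta$, all weights of $S$ are nonnegative, and every $\x\in\mathcal F$ satisfies
$|\cost(S,\x)-\cost(P,\x)|\le O(\eps)(\cost(P,\x)+\Phi)$.
\end{lemma}

We need this bound for $\x^*$ and for all sets of at most $k$ sparse centers over $P$. There are $\exp(\tO(k/\eps))$ such sets. Alternatively, rounding the centers to a grid of mesh $M^{-O(1)}$ changes both costs by at most $\eps$ and leaves $\exp(\tO(kD))$ sets. So $t=\tO(k\eps^{-2}\min\{d,\eps^{-1}\})$ suffices. Sending $S$ to the root takes $\tO(htD)$ bits, as claimed.

The root runs the subroutine on $S$ and obtains $\y$ with $\cost(S,\y)\le\alpha\,\cost(S,\x^*)\le\alpha(\opt+O(\eps\Phi))$. Consider one cluster of positive weight, with center $y$. For its points put $\ell_p=\max\{\xi,d(p,y)\}$, define $\omega_p,W,\mu$ as in (\ref{eq:mean}), and let $\phi=\sum_pw_p\ell_p^z=\sum_p\omega_p\ell_p^2$.

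Let $b$ be the point of the cluster nearest to $y$, so that $d(p,b)\le2\ell_p$. By Cauchy--Schwarz, the representation $\mu=b+\sum_p\omega_p(p-b)/W$ has length at most $2\sqrt{\phi/W}$. Its length is also at most the diameter of $P$. Since $\xi\le\sqrt{\phi/W}$, Lemma~\ref{lem:maurey} gives a sparse center $c$ with $Wd(\mu,c)^2\le18\eps\phi$. Applying (\ref{eq:mean}) to $c$ and to $y$, the cluster's cost with center $c$ is at most
\[\sum_pw_pT(\ell_p,d(p,y)^2)+18\eps\phi\le(1+18\eps)\phi .\]
The total weight of $S$ is at most $2N$, so the values $\phi$ add up to at most $\cost(S,\y)+2\eps$. By Lemma~\ref{lem:family}, the resulting sparse centers cost at most $\alpha(\opt+O(\eps\Phi))$ on $P$. Lemma~\ref{lem:lift} completes the proof of part (a).\qed

\subsection{Proof of Theorem~\ref{thm:sparse}: Unrestricted Local Computation}

We estimate costs at the accuracies $\gamma_i=2^{-i}$, $i=1,\dots,L$. At accuracy $\gamma$, a point will take $\tO(\min\{D,\gamma^{-2}\})$ bits to describe, while a whole solution will take only $\tO(k/\gamma)$ bits. The correction at this level has relative variance about $\gamma^2$, so $\tO(k\gamma/\eps^2)$ samples suffice for it. This variance bound does not hold for all solutions. We therefore add the variance to the objective as a penalty, and show that some nearly optimal solution has a small penalty.

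\littleheader{The pool}
Let $Q_1$ consist of the anchors and $\lceil(k/\eps)\ln(k/\delta)\rceil$ samples. Let $Q$ consist of $Q_1$ and $\lceil\log_2(1/\delta)\rceil$ further batches of $k/\eps$ samples each. The root receives $Q$, at a cost of $\tO(hkD/\eps)=\tO(hk\sqrt D/\eps^2)$ bits.

For $p\in P$, let $p'$ be the first point of $Q_1$ minimizing $\bar d(p,\cdot)$, and let $\theta_p=\max\{\xi,\bar d(p,p')/4\}$. The root can compute both from $\Pi_0p$. The definitions give
\begin{equation}\label{eq:theta}
d(p,p')\le4\theta_p,\qquad\theta_p\le r_p,\qquad\theta_p\le\max\{\xi,\ d(p,Q_1)/2\}.
\end{equation}

\littleheader{The penalized cost}
A \emph{candidate} $\cc$ is a list of at most $k$ sparse centers $c_j=(b_j,\rho_j,v_j)$ over $Q$ with $b_j\in Q_1$, together with positive integers $\tau_j$ of sum at most $C(k+K)$. A center with larger $\tau_j$ will be described more accurately. For $p\in P$, an index $j$ and a scale $\ell\ge\theta_p$, define the error scale
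\[e(p,j,\ell)=32\,\ell^{z-2}\Bigl[\theta_p\bigl(\theta_p+\bar d(p,b_j)+\rho_j\bigr)+\rho_j\,\bar d(p,b_j)/\tau_j\Bigr].\]
For an anchor $a$, let $s_a$ be $d(a,\cc)$ rounded up to a multiple of $\xi$. Put $F_0(p)=(s_{a_p}+r_p)^z$. The triangle inequality gives
\begin{equation}\label{eq:F0}
d(p,\cc)^z\le F_0(p)\le(d(p,\cc)+3r_p)^z .
\end{equation}
The penalized cost of $p$ is
\begin{equation}\label{eq:F}
F(p)=\min\Bigl\{F_0(p),\ \min_{j,\ \ell\ge\theta_p}\Bigl[T(\ell,d(p,c_j)^2)+\frac{\eps\,e(p,j,\ell)^2}{m_p}\Bigr]\Bigr\}.
\end{equation}
Let $e_p=0$ if $F(p)=F_0(p)$. Otherwise let $e_p$ be the value of $e(p,j,\ell)$ at a minimizing pair $(j,\ell)$. In both cases $F(p)\ge d(p,\cc)^z+\eps e_p^2/m_p$, so
\begin{equation}\label{eq:gap}
\Gamma:=F(P)-\cost(P,\cc)\ \ge\ \eps\sum_{p\in P}e_p^2/m_p .
\end{equation}

\begin{lemma}\label{lem:good}
With probability at least $1-2\delta$ over the pool, some candidate has $F(P)\le\opt+O(\eps\Phi)$.
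\end{lemma}

The proof, in Appendix~\ref{app:sparse}, rests on an exchange argument: an optimal center that serves part of a distant ring must carry a weight comparable to that of the whole ring.

We now approximate $F$ at each accuracy. The root broadcasts seeds for maps $\Pi_1,\dots,\Pi_L$, where $\Pi_i$ is $\gamma_i$-faithful on $P$. Fix these maps and the pool.

\begin{lemma}\label{lem:levels}
To each candidate and each value of an auxiliary random string, one can attach functions $F_1,\dots,F_L$ on $P$ with the following properties.
\begin{enumerate}
\item[(i)] The root can evaluate $F_i(p)$ from the ring of $p$, $\Pi_0p$ and $\Pi_ip$.
\item[(ii)] For $0\le i\le L$, as the candidate and the string vary, $F_i$ ranges over $\exp(\tO(k2^i))$ functions.
\item[(iii)] For each candidate, at least $3/4$ of the strings give $F(p)\le F_i(p)\le\min\{F_0(p),F(p)+2\gamma_ie_p\}$ for all $p\in P$ and $1\le i\le L$.
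\end{enumerate}
\end{lemma}
\begin{proof}
Fix a level $i$ and a center $c_j=(b,\rho,v)$, and write $\gamma=\gamma_i$ and $\tau=\tau_j$. For $p\in P$ put $u=p-p'$ and $g=p'-b$. Since $b\in Q_1$, we have $\|u\|\le\bar d(p,b)$ and $\|g\|\le2\bar d(p,b)$. With $\kappa=\rho^2(\|v\|^2+\eps)$,
\[d(p,c_j)^2=\|u\|^2+2\langle u,g\rangle+\|g\|^2-2\rho\langle v,u+g\rangle+\kappa .\]

\emph{Approximating the point.} Let $\tilde u$ be the shortest vector satisfying $|\langle\tilde u,\chi\rangle-\langle\Pi_iu,\Pi_i\chi\rangle|\le4\gamma\theta_p$ for all atoms $\chi$ of $Q$. By faithfulness and (\ref{eq:theta}), $u$ satisfies these constraints. Hence $\|\tilde u\|\le\|u\|$, and $|\langle\tilde u-u,\chi\rangle|\le8\gamma\theta_p$ for all $\chi$ in the convex hull of the atoms.

\emph{Approximating the center.} Let $\eta=\gamma/\tau$. By Lemma~\ref{lem:maurey}, fix an average $v'$ of $1/\eta$ atoms with $\|v-v'\|\le\sqrt\eta$. The auxiliary string contains, for each pair $(i,j)$, the seed of a Johnson--Lindenstrauss matrix $\Psi$ with accuracy $\sqrt\eta/2$ and failure probability $1/(4NkL)$. Let $\psi$ be $\Psi(v-v')$ rounded to $O(\log M)$ bits per coordinate, finely enough that $\Psi^{\top}\psi$ moves by at most $\eta/2$. Put $\tilde v=v'+\Psi^{\top}\psi$. The atoms of $v'$, the seed and $\psi$ describe $\tilde v$ in $\tO(\tau/\gamma)$ bits.

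Apply (\ref{eq:jl}) for $\Psi$ to the vectors $v-v'$ and $\tilde u+g$, neither of which depends on the string. By a union bound, with probability at least $3/4$ we have, for all $p$, $i$ and $j$,
\begin{equation}\label{eq:code}
|\langle\tilde v-v,\tilde u+g\rangle|\le\eta\,\|\tilde u+g\|\le3\gamma\,\bar d(p,b)/\tau .
\end{equation}

\emph{Combining the two.} Let $\tilde\kappa$ be $\kappa$ rounded to a multiple of $\eps\xi^2$, and set
\[Y_i(p,j)=\|\Pi_iu\|^2+2\langle\tilde u,g\rangle+\|g\|^2-2\rho\langle\tilde v,\tilde u+g\rangle+\tilde\kappa .\]
Define $F_i$ by (\ref{eq:F}) with $T(\ell,d(p,c_j)^2)$ replaced by $T(\ell,Y_i(p,j))+\gamma_i\,e(p,j,\ell)$. Property (i) holds by construction. The function $F_i$ is determined by the numbers $s_a$ and, for $i\ge1$, the tuples $(b_j,\rho_j,\tau_j,\tilde\kappa_j,\tilde v_j)$. These take $\tO(k+\sum_j\tau_j/\gamma_i)$ bits, which proves (ii).

Suppose (\ref{eq:code}) holds. Since $g$ is a multiple of an atom, comparing term by term gives
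\[|Y_i(p,j)-d(p,c_j)^2|\le16\gamma\theta_p^2+32\gamma\theta_p\bar d(p,b)+16\gamma\theta_p\rho+6\gamma\rho\,\bar d(p,b)/\tau+\gamma\theta_p^2 .\]
Thus $|T(\ell,Y_i(p,j))-T(\ell,d(p,c_j)^2)|\le\gamma\,e(p,j,\ell)$. Each bracket in (\ref{eq:F}) therefore increases by an amount between $0$ and $2\gamma\,e(p,j,\ell)$, which proves (iii).
\end{proof}

\littleheader{Scoring the candidates}
We estimate $F_L(P)=F_0(P)+\sum_{i=1}^L(F_i-F_{i-1})(P)$. The root computes $F_0(P)$ exactly from the ring sizes.

For a function $f$ and a sample $q$, the variable $2\Phi f(q)/m_q$ has mean $f(P)$ and second moment $V(f)=2\Phi\sum_pf(p)^2/m_p$. By Chebyshev's inequality, an average of $4/\beta^2$ copies is within $\beta\sqrt{V(f)}$ of $f(P)$ with probability at least $3/4$. The median of $s$ such averages misses this range with probability at most $\exp(-s/8)$.

At level $i$ we use fresh samples, with $\beta=\eps/(L\gamma_i)$ and $s=\tO(k/\gamma_i)$. By Lemma~\ref{lem:levels}(ii) and a union bound, with probability at least $1-\delta$ the estimates are within range for all levels and all possible functions $F_i-F_{i-1}$. Each sample $q$ of level $i$ is reported by its ring and by $\Pi_0q$, $\Pi_{i-1}q$ and $\Pi_iq$. The number of bits used at this level is
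\[\tO\bigl(h\cdot k\gamma_i\eps^{-2}\cdot\min\{D,\gamma_i^{-2}\}\bigr)\le\tO(hk\sqrt D/\eps^2),\]
which gives the communication bound in part (b).

Now fix a candidate and a string for which Lemma~\ref{lem:levels}(iii) holds. There are three sources of error.
\begin{itemize}
\item At level $1$, (\ref{eq:F0}) gives $|F_1(p)-F_0(p)|\le6r_p(d(p,\cc)+3r_p)^{z-1}$. Since $m_p\ge r_p^z$, we get $V(F_1-F_0)\le72\Phi\sum_p(d(p,\cc)+3r_p)^z$. The error is $O(\eps)(\cost(P,\cc)+\Phi)$.
\item At a level $i\ge2$, we have $|F_i(p)-F_{i-1}(p)|\le4\gamma_ie_p$. By (\ref{eq:gap}), $V(F_i-F_{i-1})\le32\gamma_i^2\Phi\Gamma/\eps$. These levels contribute $O(\sqrt{\eps\Phi\Gamma})$ in total.
\item By Cauchy--Schwarz and (\ref{eq:gap}), $0\le F_L(P)-F(P)\le2\eps\sum_pe_p\le2\sqrt{2\eps\Phi\Gamma}$.
\end{itemize}
Since $O(\sqrt{\eps\Phi\Gamma})\le\Gamma/2+O(\eps\Phi)$, the estimate differs from $F(P)$ by at most
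\begin{equation}\label{eq:score}
\Gamma/2+O(\eps)(\cost(P,\cc)+\Phi).
\end{equation}
The \emph{score} of a candidate is the median of its estimates over all auxiliary strings, which the root computes without further communication. By Lemma~\ref{lem:levels}(iii), the score is also within (\ref{eq:score}) of $F(P)$.

Because $F(P)=\cost(P,\cc)+\Gamma$, every candidate has score at least $(1-O(\eps))\cost(P,\cc)-O(\eps\Phi)$. The candidate of Lemma~\ref{lem:good} has cost at least $\opt$, so it has $\Gamma=O(\eps\Phi)$ and score at most $\opt+O(\eps\Phi)$. Hence the candidate of least score costs at most $\opt+O(\eps\Phi)$. Lemma~\ref{lem:lift} completes the proof of part (b).\qed

\section{How the Topology Determines the Communication Cost}\label{sec:topology}

It remains to turn the description from Theorem~\ref{thm:sparse} into coordinates. This is the only step that has to send vectors of the original space. We first treat arbitrary graphs and show that the cost of this step cannot be avoided. We then specialize to trees.

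\subsection{General Graphs}

The following is our main result.

\begin{theorem}\label{thm:main}
For $k$-means and $k$-median on any connected graph, there is an algorithm after which, with probability at least $1-\delta$, the root holds a $(1+\eps)$-approximate set of centers. It communicates
\[\tO\bigl(nk+kd\sigma+hk\eps^{-2}\min\{\sqrt d,\eps^{-1}\}\bigr)\]
bits. Given an $\alpha$-approximation subroutine for weighted instances, a $(1+\eps)\alpha$-approximation is obtained with one call to it, polynomial additional time, and
\[\tO\bigl(nk+kd\sigma+hk\eps^{-2}\min\{d,\eps^{-1}\}\min\{d,\eps^{-2}\}\bigr)\]
bits. If every node must hold the centers, both bounds hold with $n$ in place of $\sigma$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:sparse} with $\eps/2$, and consider one center. Its points lie on $O(\eps^{-1}\log2k)$ nodes. The deterministic polynomial-time $2$-approximation for Steiner trees~\cite{kmb} connects these nodes to the root with $\tO(\sigma)$ edges. The root sends the names and coefficients down this tree, and each recipient recomputes the tree from the names. This takes $\tO(\sigma/\eps)\le\tO(h/\eps^2)$ bits.

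Then each node of the tree adds its own terms to the partial sums of its children and passes one vector to its parent. This takes $\tO(d\sigma)$ bits. If the optimal cost is zero, the centers are input points and are sent exactly. Otherwise the optimal cost is at least $1/2$, and $O(\log M)$ bits per coordinate keep the additional relative error below $\eps/2$. Finally, broadcasting all centers over a spanning tree takes $\tO(nkd)$ bits.
\end{proof}

\begin{theorem}\label{thm:lower}
There are constants $\eps_0,C_0>0$ such that the following holds for both objectives, every connected rooted graph, all $k$ and $d$, $\eps\le\eps_0$, and $N,\Delta\ge(nkd)^{C_0}$. Any algorithm that gives the root a $(1+\eps)$-approximation with probability at least $2/3$ communicates $\tOm(nk+kd\sigma)$ bits. If every node must hold the centers, it communicates $\tOm(nkd)$ bits.
\end{theorem}

Since $\sigma\ge h$, the complexity is therefore $\tilde\Theta(nk+kd\sigma)$, or $\tilde\Theta(nkd)$ for output at all nodes, whenever $d\ge\eps^{-3}$ or $n\ge h\eps^{-3}$.

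In the proofs, the \emph{transcript} of a set of edges lists the messages on them, each with its round and directed edge. If the messages have $b$ bits in total, the transcript has a prefix-free encoding of $1+O(b\log M)$ bits.

\begin{proof}
Let $B$ be the communication cost. The bounds $\tOm(nk)$ and $\tOm(nkd)$ are proved in Appendix~\ref{app:lower}. Here we prove $B=\tOm(kd\sigma)$. Let $d'=d-1$. We may assume $kd'\ge4$, since otherwise $kd\sigma=O(nk)$.

\emph{Choosing the nodes.} Let $t=\lfloor\eps_0/\eps\rfloor$, so that $\sigma=O(\sigma_t)$. Take a set of at most $t$ non-root nodes that requires $\sigma_t$ edges. Order it as $u_1,u_2,\dots$, always choosing the node farthest from the set formed by the root and the earlier nodes. Let $\lambda_i$ be the distance from $u_i$ to that set. The $\lambda_i$ are nonincreasing, and
\[\sigma_t\le\sum_i\lambda_i\le(1+\ln t)\max_i\,i\lambda_i .\]
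So there are $s\le t$ and $\lambda=\lambda_s$ with $s\lambda=\tOm(\sigma)$, such that the root and $u_1,\dots,u_s$ are pairwise at distance at least $\lambda$.

\emph{The input.} Let $\Lambda\ge6$ be a large constant. Put $\zeta=\lceil\Lambda\sqrt{d'}\rceil$, $R^2=\zeta^2+d'$ and $Z=\lceil20skR\rceil$. For $i\le s$ and $j\le k$, draw $X_{ij}\in\{-1,1\}^{d'}$ uniformly and independently. Node $u_i$ holds the two points $(X_{ij},jZ\pm\zeta)$ for each $j$, and the other nodes hold nothing. A fixed translation moves the input into the grid. Let $\mu_j=\frac1s\sum_iX_{ij}$ and $\mu=(\mu_1,\dots,\mu_k)$. With $\nu=kd'/s$, we have $\E\|\mu\|^2=\nu$ and $\E\|\mu\|^4\le3\nu^2$.

\emph{Good centers reveal $\mu$.} The centers $(0,jZ)$ cost $2skR^z$. So in a correct output every point is within $4skR$ of a center. No center can then serve two of the $k$ groups, and group $j$ is served by a single center, which the root recognizes from its last coordinate. Let $y_j$ be its first $d'$ coordinates, clipped to $[-1,1]$. By convexity and symmetry, moving this center to $(y_j,jZ)$ does not increase the cost.

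The squared distance from $(y_j,jZ)$ to $(X_{ij},jZ\pm\zeta)$ is $R^2(1+a_{ij})$, where $a_{ij}=(\|y_j\|^2-2\langle X_{ij},y_j\rangle)/R^2$. The average of $a_{ij}$ over $i$ is $(\|y_j-\mu_j\|^2-\|\mu_j\|^2)/R^2$, and $a_{ij}^2\le9d'\|y_j\|^2/R^4$. For $a\ge-1$ we have
\[1+\tfrac z2(a-a^2)\le(1+a)^{z/2}\le1+\tfrac z2a .\]
Use the lower estimate for the centers $(y_j,jZ)$ and the upper estimate for the centers $(\mu_j,jZ)$. The first cost exceeds the second by at most $\eps\cdot2skR^z$. Writing $y=(y_1,\dots,y_k)$, we obtain $\|y-\mu\|^2\le2\eps kR^2+9\Lambda^{-2}\|y\|^2$. Since $\|y\|^2\le2\|y-\mu\|^2+2\|\mu\|^2$, $R^2\le5\Lambda^2d'$ and $\eps\le\eps_0/s$, it follows that
\[\|y-\mu\|^2\le20\eps_0\Lambda^2\nu+36\Lambda^{-2}\|\mu\|^2 .\]
Choose $\Lambda$ large and then $\eps_0$ small. On each input with $\|\mu\|\le10\sqrt\nu$, the root then learns $\mu$ within $\sqrt\nu/30$ with probability at least $2/3$.

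Repeat the algorithm a constant number of times, and keep an estimate that is within $\sqrt\nu/15$ of more than half of the estimates, or any estimate if there is none. On the same inputs, its error is at most $\sqrt\nu/10$ with probability at least $1-10^{-4}$. Project it onto the ball of radius $10\sqrt\nu$ around $0$. The mean squared error over all inputs is at most
\[\frac\nu{100}+10^{-4}\cdot400\nu+\frac{4\,\E\|\mu\|^4}{100\nu}<\frac\nu4 .\]
Fix the coins so that this bound still holds. We now have a deterministic algorithm of cost $O(B)$.

\emph{Estimating $\mu$ is expensive.} For an integer $0\le r<\lambda/2$, the balls of radius $r$ in $G$ around $u_1,\dots,u_s$ are disjoint and miss the root. Let $E_r$ be the set of edges that leave one of them. An edge lies in at most two of the sets $E_r$, so some $E_r$ carries $O(B/\lambda)$ bits in expectation. Let $\Theta$ be its transcript.

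Treat each ball as one party and the remaining nodes as another party, which has no input. Then $\Theta$ is the full transcript of a deterministic protocol among these parties. It determines the root's estimate, and the inputs that produce a given $\Theta$ form a product set. Hence the inputs of $u_1,\dots,u_s$ are independent given $\Theta$, and
\[\frac\nu4>\sum_{j,l}\E\,\mathrm{Var}(\mu_{jl}\mid\Theta)=\frac1{s^2}\sum_{i,j,l}\E\,\mathrm{Var}(X_{ijl}\mid\Theta),\]
where $l$ ranges over the $d'$ coordinates. So the $skd'$ signs have average conditional variance below $1/4$. The entropy of a sign is at most the square root of its variance, since $H(p)\le2\sqrt{p(1-p)}$. By subadditivity and Jensen's inequality, $H(X\mid\Theta)\le skd'/2$. Therefore
\[skd'/2\le H(\Theta)\le1+O((B/\lambda)\log M),\]
which gives $B=\tOm(kd\,s\lambda)=\tOm(kd\sigma)$.
\end{proof}

\subsection{Rooted Trees}

In a tree, $\sigma$ is the largest number of edges covered by $\lfloor1/\eps\rfloor$ paths from the root. For a star rooted at its center, $h=1$ and $\sigma=\min\{n-1,\lfloor1/\eps\rfloor\}$. Substituting in Theorems~\ref{thm:main} and~\ref{thm:lower} gives the following.

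\begin{corollary}
Assume the conditions of Theorem~\ref{thm:lower}. With a central coordinator, $n>1/\eps$ and $d\ge\eps^{-2}$, the communication complexity of $(1+\eps)$-approximate $k$-means and $k$-median is $\tilde\Theta(nk+kd/\eps)$.
\end{corollary}

The height of a tree does not determine its cost. A path with many leaves attached to its far end has $\sigma\le h+1/\eps$, while $1/\eps$ paths of length $h$ that meet only at the root have $\sigma=h/\eps$.

It can also be wasteful to restrict a general graph to one breadth-first tree. On a square grid with $n>1/\eps$ nodes, a comb-shaped breadth-first tree has $\sigma=\Theta(\min\{n,\sqrt n/\eps\})$. In the grid itself, one column and about $\eps^{-1/2}$ evenly spaced rows pass within $O(\sqrt{n\eps})$ of every node. Hence $\sigma=O(\sqrt{n/\eps})$, and evenly spaced nodes show that this is tight.

\section{Additional Related Work}\label{sec:work}

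Sampling from rings is due to Chen~\cite{chen}. Correcting the weights of approximate centers, and separating the points that are far from the query, follow~\cite{fl,bel}. Huang, Li and Wu~\cite{hlw} give nearly optimal bounds on coreset size. Inaba, Katoh and Imai~\cite{iki} observed that $O(1/\eps)$ points determine a good mean. Random projections for clustering are analyzed in~\cite{cemmp,mmr}, and~\cite{cemmp,lu} use them to reduce communication for $k$-means. Short descriptions of inner products are studied by Alon and Klartag~\cite{ak}.

The estimator in part (b) of Theorem~\ref{thm:sparse} follows the multilevel Monte Carlo principle~\cite{giles}. Its use of coarser descriptions of a solution at coarser levels resembles the chaining analysis of coresets in~\cite{clss}. Adding a variance term to an objective is a known device in learning theory~\cite{mp}.

Randomized lower bounds for arbitrary topologies were developed in~\cite{crr,cr}. Growing balls around terminals to obtain a Steiner tree bound is the method of Chattopadhyay and Rudra~\cite{cr}. There the terminals are given, whereas here any node may hold data and the accuracy determines how many of them matter. Information lower bounds for distributed mean estimation appear in~\cite{gmn}. Our proof of the $nk$ term extends the result of~\cite{cswz} to all graphs by symmetrization~\cite{pvz}.

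\appendix

\section{Proofs for Section~\ref{sec:sparse}}\label{app:sparse}

\begin{proof}[Proof of Lemma~\ref{lem:rings}]
We use the seeding theorem of Arthur and Vassilvitskii~\cite[Theorem 5.1]{av}. Choose one point uniformly, and then $k-1$ more, each with probability proportional to the $z$-th power of its distance from those already chosen. The expected cost is at most $4^z(\ln k+2)$ times the optimum.

Run this procedure with the distance $\bar d$, for which the optimum is at most $4\,\opt$. In each step the nodes sum their weights up the breadth-first tree and locate the new point by walking down. They then broadcast its name and its image under $\Pi_0$. A step costs $\tO(n)$ bits. If there are at most $k$ distinct points, the total weight reaches zero once all of them have been chosen, and the procedure stops. Otherwise keep the cheapest of $\lceil\log_2(1/\delta)\rceil$ runs. By Markov's inequality, it costs $O(\log2k)\opt$ with probability at least $1-\delta$.

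Let $a_p$ be the anchor nearest to $p$ under $\bar d$, and let $r_p$ be the least power of two allowed by the statement. Then $\opt\le\Phi\le4\sum_p\bar d(p,a_p)^z+4=O(\log2k)\opt$. The radii take $O(\log M)$ possible values, so the vector of ring sizes can be summed and broadcast with $\tO(nk)$ bits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Each ring has probability at least $1/(2K)$, and its samples have equal weights. By the Chernoff bound, with probability at least $1-\delta$ every ring $R$ receives sampled weight $(1\pm\eps)|R|$. The anchor weights are then nonnegative.

Fix $\x$. Let $u_p=d(a_p,\x)$, $f(p)=d(p,\x)^z-u_p^z$ and $U=\sum_p(u_p+r_p)^z$. Then $\Phi\le U=O(\cost(P,\x)+\Phi)$ and $|f(p)|\le2r_p(u_p+r_p)^{z-1}$. With $q$ ranging over the samples,
\[\cost(S,\x)-\cost(P,\x)=\sum_qw_qf(q)-f(P)+\eps\sum_pu_p^z .\]
The last term is at most $\eps U$. On rings with $r_p\le\eps(u_p+r_p)$ we have $|f(p)|\le2\eps(u_p+r_p)^z$, so these rings contribute $O(\eps U)$ to the other two terms.

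For a sample $q$, let $Y=2\Phi f(q)/m_q$ if $q$ lies in one of the remaining rings, and $Y=0$ otherwise. Since $m_p\ge r_p^z$, we have $|Y|\le4\Phi/\eps$ and
\[\E Y^2\le8\Phi\sum_pr_p^{2-z}(u_p+r_p)^{2z-2}\le8\Phi U .\]
By Bernstein's inequality, the average of $t$ copies of $Y$ deviates from its mean by more than $\eps U$ with probability at most $2\exp(-t\eps^2/22)$. A union bound over $\mathcal F$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
\emph{Step 1: a smoothed optimum.} For $k$ centers $\y$ in $\R^D$, let
\[J(\y)=\sum_{p\in P}\ \min_{j,\ \ell\ge\theta_p}T(\ell,d(p,y_j)^2).\]
The minimum for $p$ is attained at a nearest center and at $\ell_p=\max\{\theta_p,d(p,\y)\}$. It lies between $d(p,\y)^z$ and $\ell_p^z$.

For each center of $\x^*$, order $P$ by distance from it and take the shortest prefix of sampling probability at least $\eps/k$. With probability at least $1-\delta$, the set $Q_1$ meets all these prefixes. Fix such a $Q_1$. Call $p$ \emph{exceptional} if it is strictly closer to its center in $\x^*$ than every point of $Q_1$ is. The exceptional points have total mass at most $2\eps\Phi$, and each has $\theta_p^z\le m_p$. Any other point has $d(p,Q_1)\le2d(p,\x^*)$, so (\ref{eq:theta}) gives $\theta_p\le\max\{\xi,d(p,\x^*)\}$. Hence
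\[J(\x^*)\le\opt+2\eps\Phi+N\xi^z=\opt+O(\eps\Phi).\]

Let $\y$ minimize $J$. A minimizer exists because the centers may be confined to the convex hull of $P$. Let $C_j$ be its nonempty clusters, and put
\[\omega_p=\ell_p^{z-2},\qquad W_j=\sum_{p\in C_j}\omega_p,\qquad\phi_j=\sum_{p\in C_j}\ell_p^z,\qquad\tau_j=\lceil K\phi_j/\Phi\rceil .\]
By (\ref{eq:mean}) and minimality, $y_j$ is the $\omega$-weighted mean of $C_j$. Since $\theta_p\le r_p$, we have $\sum_j\phi_j\le J(\y)+\Phi=O(\Phi)$. Thus $\sum_j\tau_j\le C(k+K)$. Since $\ell_p\ge\theta_p$, we also have
\begin{equation}\label{eq:omega}
\omega_p\theta_p^2\le\theta_p^z\le m_p .
\end{equation}

\emph{Step 2: an exchange argument.} We claim that if $p\in C_j$ and $\ell_p>8r_p$, then $\omega_p|R_p|\le6W_j$. In this case $\ell_p=d(p,\y)$. Every $q\in R_p$ is within $2r_p$ of $p$, so $\ell_q=d(q,\y)\in[\frac34\ell_p,\frac54\ell_p]$. Therefore $\omega_p|R_p\cap C_j|\le\frac54W_j$.

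Now move $y_j$ to $a_p$, keeping all assignments and scales. By (\ref{eq:mean}), the objective rises by $\frac z2W_jd(a_p,y_j)^2\le2W_j\ell_p^2$. Next reassign each $q\in R_p\setminus C_j$ to $a_p$, with scale $r_p\ge\theta_q$. Each such point saves at least $(\frac34\ell_p)^z-r_p^z\ge\ell_p^z/2$. By minimality the savings do not exceed the rise, so $\omega_p|R_p\setminus C_j|\le4W_j$. This proves the claim.

Use $m_p\ge r_p^z$ for points with $\ell_p\le8r_p$. For the other points, use the claim and $m_p\ge\Phi/(K|R_p|)$. This gives
\begin{equation}\label{eq:exchange}
\sum_{p\in C_j}\frac{\omega_p\ell_p^z}{m_p}\le64W_j+\frac{6KW_j\phi_j}{\Phi}\le70\,\tau_jW_j .
\end{equation}

\emph{Step 3: sparse centers from the pool.} Let $b_j$ be the point of $Q_1$ nearest to $y_j$. For $p\in C_j$, (\ref{eq:theta}) gives $d(b_j,y_j)\le d(p',y_j)\le5\ell_p$. Hence $d(p,b_j)\le6\ell_p$ and $d(p',b_j)\le10\ell_p$. For one batch $\mathcal B$ of $t=k/\eps$ samples, define
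\[\tilde y_j=b_j+\sum_{p\in C_j}\frac{\omega_p}{W_j}(p'-b_j)+\frac1t\sum_{q\in\mathcal B\cap C_j}\frac{2\Phi\,\omega_q}{W_jm_q}(q-q').\]
This representation uses only points of $Q$. Let $\rho_j^0$ be its length. We have $\E\tilde y_j=y_j$, and by Cauchy--Schwarz,
\[\E\rho_j^0\le\frac{14}{W_j}\sum_{p\in C_j}\omega_p\ell_p\le14\sqrt{\phi_j/W_j}.\]
The random parts of $\tilde y_j$ and of $\rho_j^0$ are averages of $t$ independent terms. By (\ref{eq:theta}) and (\ref{eq:omega}), each term has second moment
\[\frac{2\Phi}{W_j^2}\sum_{p\in C_j}\frac{\omega_p^2\,d(p,p')^2}{m_p}\le\frac{32\Phi}{W_j}.\]
It follows that
\[\E\sum_jW_j\bigl(\|\tilde y_j-y_j\|^2+\eps(\rho_j^0)^2\bigr)\le\frac{64k\Phi}t+196\,\eps\sum_j\phi_j=O(\eps\Phi).\]
By Markov's inequality, with probability at least $1-\delta$ some batch is within twice this bound. For that batch $\rho_j^0\le M^{O(1)}$, since $W_j\ge M^{-O(1)}$. Apply Lemma~\ref{lem:maurey} to each $\tilde y_j$, and note that $W_j\xi^2\le\phi_j$. We obtain sparse centers $c_j=(b_j,\rho_j,v_j)$ over $Q$ with
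\begin{equation}\label{eq:sparse}
\sum_jW_j\rho_j^2=O(\Phi),\qquad\sum_jW_j\,d(y_j,c_j)^2=O(\eps\Phi).
\end{equation}
Together with the $\tau_j$, they form a candidate.

\emph{Step 4: the penalized cost.} For $p\in C_j$, use the pair $(j,\ell_p)$ in (\ref{eq:F}). By (\ref{eq:mean}) and (\ref{eq:sparse}), the terms $T(\ell_p,d(p,c_j)^2)$ sum to $J(\y)+O(\eps\Phi)\le\opt+O(\eps\Phi)$. Since $\theta_p\le\ell_p$ and $\bar d(p,b_j)\le12\ell_p$,
\[e(p,j,\ell_p)=O\bigl(\omega_p\theta_p(\ell_p+\rho_j)+\omega_p\ell_p\rho_j/\tau_j\bigr).\]
By (\ref{eq:omega}) and (\ref{eq:exchange}),
\[\sum_{p\in C_j}\frac{e(p,j,\ell_p)^2}{m_p}=O\Bigl(\sum_{p\in C_j}\omega_p(\ell_p^2+\rho_j^2)+\frac{\rho_j^2}{\tau_j^2}\sum_{p\in C_j}\frac{\omega_p\ell_p^z}{m_p}\Bigr)=O(\phi_j+W_j\rho_j^2).\]
The sum over $j$ is $O(\Phi)$, so the penalties add only $O(\eps\Phi)$ to $F(P)$.
\end{proof}

\section{Proofs for Section~\ref{sec:topology}}\label{app:lower}

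We prove the remaining bounds of Theorem~\ref{thm:lower} for an algorithm of cost $B$. If the input has exactly $k$ distinct points, the only correct output is the set of those points. The first two arguments place all points on a line.

\littleheader{The bound $\Omega(n)$}
The root holds $k-1$ fixed distinct points, other than $1$ and $2$. In input $I_1$, every other node holds one copy of the point $1$. In input $I_2$, every other node holds $2n$ copies of the point $2$. Run both inputs with the same coins. In each run at most $2B$ nodes send or receive anything. If $B<(n-1)/12$, some non-root node is untouched in both runs with probability greater than $2/3$.

Give this node its data from $I_2$, and give all other nodes their data from $I_1$. Whenever the node is untouched in both runs, the root behaves as on $I_1$. So with probability greater than $1/3$, it outputs its own points and the point $1$. This costs $2n$, while the optimum is less than $n$, a contradiction.

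\littleheader{The bound $\tOm(nk)$}
By the previous bound, we may assume that $k$ exceeds a large multiple of $\log M$. Let $a=\lfloor k/3\rfloor$. Alice and Bob hold $a$-element subsets $X$ and $Y$ of $\{1,\dots,4a-1\}$ with $|X\cap Y|\le1$. Deciding whether the sets meet, with error at most $1/3$, requires $\Omega(a)$ bits~\cite{razborov}.

Consider the following input distribution. The set $Y$ is uniform. The root holds the complement $\bar Y$ and $k-3a$ further fixed points, for a total of $k-1$ distinct points. Every other node holds an independent uniform $a$-subset of $\bar Y$. For some non-root node $u$, the incident edges carry at most $b=2B/(n-1)$ bits in expectation.

The players apply a public random permutation to the universe. Alice simulates $u$ with data $X$. Bob generates the other inputs from $Y$ as above and simulates the other nodes. To skip silent rounds, each player announces the next round in which their side would send across the cut if it heard nothing. If more than $10b$ bits of the algorithm would cross the cut, they stop and declare that the sets meet. Otherwise Bob sends an output center that lies in $Y$, if there is one, and they declare that the sets meet exactly when it lies in $X$.

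For disjoint sets the input has the distribution above, so the error is at most $1/10$. For intersecting sets there are exactly $k$ distinct points, and the common element is the only one of them in $Y$. So the error is at most $1/3$. The players exchange $O((1+b)\log M)$ bits, and therefore $B=\tOm(nk)$.

\littleheader{Output at every node}
We may assume $k(d-1)\ge6$, since otherwise $nkd=O(nk)$. The root holds the points $(X_j,j)$ for $j\le k$, with independent uniform $X_j\in\{1,2\}^{d-1}$, and no other node has data. Every other node must recover all $X_j$ with probability at least $2/3$. By Fano's inequality, the transcript of its incident edges has entropy at least $\frac23k(d-1)-1$ given the coins. These edges thus carry $\tOm(kd)$ bits in expectation. Summing over the nodes counts each edge at most twice, so $B=\tOm(nkd)$.\qed

\end{document}
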